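\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\CC}{\mathscr C}
\newcommand{\LL}{\mathscr L}
\newcommand{\dd}{\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\bb}{\mathfrak b}
\newcommand{\sg}{\mathfrak s}
\newcommand{\ep}{\varepsilon}

\title{\bf Optimal Constants in Transportation Cost Inequalities for
Neutral Functional SDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider neutral functional SDEs with a $\kappa$-contractive neutral term,
a one-sided Lipschitz constant $\lambda_1>0$, and a bounded diffusion
coefficient with squared Lipschitz constant $\lambda_2>0$. The best
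dimension-free and delay-free constants in the transportation cost
inequality of Bao, Wang and Yuan for the uniform distance are determined up
to absolute factors. Their exponential rate in time is a principal
eigenvalue of order $(\lambda_1+\sqrt{\lambda_1\lambda_2})/(1-\kappa)^2$,
whereas the known rate is linear in $\lambda_2$. The matching lower bounds
come from degenerate equations on $\R^6$ whose delay is at least the time
horizon. For a fixed delay $\tau$, the best rate is determined to within
$(\log2)/\tau$.
\end{abstract}

\section{Introduction}

For probability measures $\mu,\nu$ on a Polish space $(E,\rho)$, put
$$W_{2,\rho}(\mu,\nu)^2=\inf_\pi\int_{E\times E}\rho(x,y)^2\,\pi(\dd x,\dd y),$$
where $\pi$ runs over the couplings of $\mu$ and $\nu$. We say that $\mu$
satisfies $T_2(C)$ if
$$W_{2,\rho}(F\mu,\mu)^2\le C\mu(F\log F),\qquad F\ge0,\ \mu(F)=1.$$
Talagrand \cite{T} showed that the Gaussian law $N(0,v)$ satisfies
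$T_2(2v)$, and this constant is optimal.

For laws of stochastic equations, the main tool is the Girsanov coupling
of Djellout, Guillin and Wu \cite{DGW}. Inequalities for the uniform
distance were obtained in \cite{WZ,P,U} for diffusions and
history-dependent equations, in \cite{BY,BWY} for neutral equations, and in
\cite{WaZ} on free path spaces. With multiplicative noise, one usually
estimates the coupling by a martingale inequality and Gronwall's lemma,
which puts the squared Lipschitz constant in the exponent. For
$K$-Lipschitz coefficients on $[0,1]$, this gives the factor $\e^{15K^2}$
in \cite{U}, and $\e^{32K^2}$ in the recent adapted inequality of
\cite{BL}. Lower bounds need a different argument, since every coupling
must be taken into account. In particular, the optimality of synchronous
couplings among adapted ones, proved for scalar equations in \cite{BKR},
does not bound $W_{2,\rho}$ from below.

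Fix $\tau>0$ and equip $\CC=C([-\tau,0];\R^d)$ with the uniform norm
$\|\cdot\|_\infty$. Writing $X_t=X(t+\cdot)\in\CC$, we study the equation
\begin{equation}\label{eq}
\dd\{X(t)-G(X_t)\}=b(X_t)\,\dd t+\sigma(X_t)\,\dd W(t),
\end{equation}
driven by an $m$-dimensional Brownian motion. As in \cite{BWY}, the
coefficients are Lipschitz on bounded sets and \eqref{eq} is assumed to
have a unique global solution. Bao, Wang and Yuan
\cite[Theorem 2.1]{BWY} keep separate track of three parameters: the
contraction constant $\kappa$ of $G$, a one-sided Lipschitz constant
$\lambda_1$, and the squared Lipschitz constant $\lambda_2$ of the bounded
coefficient $\sigma$. Their proof gives constants which grow in the horizon
$T$ at the exponential rate $(2\lambda_1+16\lambda_2)/(1-\kappa)^2$.

We determine how far these constants can be improved when
$\lambda_1,\lambda_2>0$. Among constants which, like theirs, do not depend
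on $d,m,\tau$, we find the best ones up to absolute factors, for every $T$.
The optimal rate $\gamma$ is the principal eigenvalue of an explicit
operator on $[0,1]$, and
$$\gamma\sim\frac{\sqrt{2\lambda_1\lambda_2}}{(1-\kappa)^2}
\qquad\text{as }\lambda_2/\lambda_1\to\infty.$$
So $\lambda_2$ cannot be removed from the exponent, but it enters only
through its square root. The same asymptotics hold for each fixed delay as
$\lambda_2\to\infty$.

The upper bound rests on the observation that the one-sided condition
already limits the dependence of $\sigma$ on the past. We combine this with
a Lyapunov function of a process and its running maximum, a classical
device (see \cite{AY,SS}). The resulting estimate concerns the first moment
of a running supremum. This endpoint is not covered by the stochastic
Gronwall lemmas of von Renesse and Scheutzow \cite{RS} and Geiss \cite{Ge},
which treat moments of order less than one and do not involve $\lambda_2$.

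For the lower bound, a monotone drift winds a Gaussian coordinate around a
very small circle, in the spirit of Nash's spirals \cite{N}. The radius
then follows a nearly extremal linear delay equation, whose driving noise
varies rapidly with the Gaussian coordinate. A corrector of the type used
in periodic homogenization \cite{BLP} shows that no coupling avoids the
resulting stretching.

Section 2 states the main theorem and studies $\gamma$. The upper and lower
bounds are proved in Sections 3 and 4.

\section{The optimal constants}

Let $\Pi_\mu^T$ be the law of $(X_t)_{t\in[0,T]}$ when $X_0$ has law $\mu$
and is independent of $W$. For a probability density $F$ of $\Pi^T_\mu$,
let $\mu_F^T$ be the initial marginal of $F\Pi_\mu^T$. We use the distance
$\rho(\xi,\eta)=\|\xi-\eta\|_\infty$ on $\CC$ and the distance
$\rho_\infty^T(\bar\xi,\bar\eta)=\sup_{t\le T}\rho(\bar\xi_t,\bar\eta_t)$
on $C([0,T];\CC)$.

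Put $D(\xi)=\xi(0)-G(\xi)$. Given $\kappa\in[0,1)$ and
$\lambda_1,\lambda_2,\lambda_3>0$, the assumptions of \cite{BWY} are that,
for all $\xi,\eta\in\CC$,
\begin{enumerate}
\item[\bf(A1)] $|G(\xi)-G(\eta)|\le\kappa\|\xi-\eta\|_\infty$;
\item[\bf(A2)]
$\|\sigma(\xi)-\sigma(\eta)\|_{HS}^2\le\lambda_2\|\xi-\eta\|_\infty^2$, and
$$2\langle D(\xi)-D(\eta),b(\xi)-b(\eta)\rangle
+\|\sigma(\xi)-\sigma(\eta)\|_{HS}^2\le\lambda_1\|\xi-\eta\|_\infty^2;$$
\item[\bf(A3)] $\|\sigma(\xi)\|^2\le\lambda_3$ in the operator norm.
\end{enumerate}
We write (A2) as printed in \cite{BWY}; the formulas there use $-\lambda_1$
for this constant. We write (A3) as it is used in the proofs there.

Fix $\tau,T>0$. Call a pair $(\alpha,\beta)$ \emph{admissible} if
\begin{equation}\label{TCI}
W_{2,\rho_\infty^T}(F\Pi_\mu^T,\Pi_\mu^T)\le
\sqrt{\alpha\,\Pi_\mu^T(F\log F)}+\sqrt\beta\,W_{2,\rho}(\mu,\mu_F^T)
\end{equation}
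holds for all $d,m$, all equations satisfying (A1)--(A3), and all $\mu,F$.
Set
$$a=\frac{\lambda_1}{(1-\kappa)^2},\qquad c=\frac{\lambda_2}{(1-\kappa)^2},
\qquad q=\sqrt{a\wedge c},\qquad p=\sqrt c-q,$$
$$\LL g=Ag''+ag',\qquad A(y)=2y(q+p\sqrt y)^2.$$
Let $\gamma=\gamma(a,c)$ be the unique number for which
\begin{equation}\label{EV}
\LL f=\gamma f\ \text{ on }(0,1],\qquad f(0)=1,\qquad f'(1)=f(1)
\end{equation}
has a positive solution $f\in C^1[0,1]\cap C^2(0,1]$; see Lemma \ref{L1}.
Finally, let
$$T_*=T\wedge\frac1\gamma,\qquad
\beta_0(T)=\frac{(1+cT_*)\e^{\gamma T}}{(1-\kappa)^2},\qquad
\alpha_0(T)=\lambda_3T_*\beta_0(T).$$

\begin{thm}\label{main}
Let $\kappa\in[0,1)$ and $\lambda_1,\lambda_2,\lambda_3>0$.
\begin{enumerate}
\item[$(1)$] There is an absolute constant $C$ such that
$(C\alpha_0(T),C\beta_0(T))$ is admissible for all $\tau,T>0$.
\item[$(2)$] If $T\le\tau$, every admissible pair satisfies
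$\alpha\ge\alpha_0(T)/20$ and $\beta\ge\beta_0(T)/20$.
\item[$(3)$] If $\tau>0$ is fixed and $(\alpha(T),\beta(T))$ is admissible
for each $T$, then
$$\liminf_{T\to\infty}\frac{\log\{\alpha(T)\wedge\beta(T)\}}T
\ge\frac{\log\cosh(\gamma\tau)}\tau\ge\gamma-\frac{\log2}\tau.$$
\end{enumerate}
In $(2)$ and $(3)$ it is enough to require \eqref{TCI} for $d=6$, $m=3$,
linear $G$, and bounded Lipschitz $b,\sigma$. The bounds on $\alpha$ need
only the initial value $X_0=0$.
\end{thm}

\begin{proof}
We use Lemma \ref{L1} and Theorems \ref{upper} and \ref{lower} below. By
the first two, the pair
\begin{equation}\label{pair}
\frac{4\e^5\gamma\,\e^{\gamma T}}{a(1-\kappa)^2}\,(\lambda_3T_*,\,1)
\end{equation}
is admissible. Since
$\gamma^2\le3a\gamma+\gamma\sqrt{2ac}\le3a\gamma+\gamma^2/2+ac$, we have
$\gamma/a\le6(1+c/\gamma)$. This proves (1) when $\gamma T\ge1$.

If $\gamma T<1$, then $aT<1$ and $acT^2<1$, so that
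$a\le a':=2/\{T(1+cT)\}$. Hence (A2) also holds with $(1-\kappa)^2a'$ in
place of $\lambda_1$. The number $\gamma'=\gamma(a',c)$ satisfies
$\gamma'T\le3a'T+T\sqrt{2a'c}\le8$, and so $\gamma'/a'\le4(1+cT)$. Now (1)
follows from \eqref{pair} for $(a',c)$.

For (2), apply Theorem \ref{lower} with $s=l=T_*/3$, $k=1$ and
$l_1=T-2T_*/3$. Then $\Lambda\ge\frac43\e^{-8/3}\beta_0(T)$, and it remains
to note that $\frac89\e^{-8/3}>\frac1{20}$. For (3), take $l=0$, all
$l_j=\tau$, and $s\in[\tau,2\tau)$.
\end{proof}

\begin{lem}\label{L1}
The number $\gamma$ exists, is unique, and is homogeneous of degree one in
$(a,c)$. It satisfies
$$a\vee\sqrt{ac}\le\gamma\le3a+\sqrt{2ac},\qquad
\lim_{c/a\to\infty}\frac\gamma{\sqrt{2ac}}=1.$$
Problem \eqref{EV} has an increasing convex solution $f$ with
$yf'(y)\le f(y)$ and $\gamma/a\le f(1)\le\e^5\gamma/a$.
\end{lem}

\begin{proof}
(a) Let $Q(y)=\exp\{-\int_y^1a/A\}$. Then $Q(0+)=0$. For $\lambda>0$,
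Picard iteration solves
$$f_\lambda(y)=1+\frac\lambda a\int_0^y\frac1{Q(x)}
\Big(\int_0^xf_\lambda\,\dd Q\Big)\dd x,$$
because the $n$-th term of the series lies between $0$ and
$(\lambda y/a)^n/n!$. The solution belongs to $C^1[0,1]\cap C^2(0,1]$, is
increasing, and satisfies $\LL f_\lambda=\lambda f_\lambda$. It depends
continuously on $\lambda$ in $C^1[0,1]$. Moreover,
\begin{equation}\label{der}
\lambda=af_\lambda'(0)\le af_\lambda'\le\lambda f_\lambda,
\end{equation}
so $Af_\lambda''=\lambda f_\lambda-af_\lambda'\ge0$.

Let $g\in C^1[0,1]\cap C^2(0,1]$ be positive, with $g'(1)=g(1)$ and $\LL g$
bounded. Integrating the derivative of $Q(g'f_\lambda-gf_\lambda')$ gives
$$g(1)\{f_\lambda(1)-f_\lambda'(1)\}
=\frac1a\int_0^1(\LL g-\lambda g)f_\lambda\,\dd Q.$$
For $g(y)=\e^y$ we have $\LL g/g\in[a,a+2c]$. By continuity,
$f_\gamma'(1)=f_\gamma(1)$ for some $\gamma\in[a,a+2c]$. Put $f=f_\gamma$.
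The same identity shows that, for every $g$ as above,
\begin{equation}\label{test}
\inf\frac{\LL g}g\le\gamma\le\sup\frac{\LL g}g.
\end{equation}
This proves uniqueness. Homogeneity follows because $\LL$ is homogeneous
in $(a,c)$.

(b) For $\delta>0$, take $g(y)=(y+\delta)^{1+\delta}$ and write
$z=y/(y+\delta)$. Since $cy\le(q+p\sqrt y)^2\le(a/\delta+c)(y+\delta)$,
$$2c\delta z^2+\frac a\delta(1-z)\le\frac{\LL g}{(1+\delta)g}
\le2(a+c\delta)z+\frac a\delta(1-z).$$
If $1/\delta=2+\sqrt{2c/a}$, the right-hand side is at most $a/\delta$, and
\eqref{test} gives $\gamma\le3a+\sqrt{2ac}$. If $\delta=\sqrt{a/(2c)}$, the
left-hand side is at least $\frac34\sqrt{2ac}\ge\sqrt{ac}$.

Keep the second value of $\delta$, assume $\delta<1$, and take instead
$$g(y)=(y+\delta^2)^{1+\delta}+(1+\delta^2)^\delta(\delta-\delta^2).$$
Then $g'(1)=g(1)$, $g(y)\le(1+\delta^2)^\delta(y+\delta)$, and
$$\LL g(y)\ge\delta^{2\delta}\{2c\delta(y-\delta^2)+a\}
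\ge\delta^{2\delta}(1-\delta)\sqrt{2ac}\,(y+\delta).$$
Letting $\delta\to0$ in \eqref{test} proves the limit.

(c) The function $f(y)-yf'(y)$ decreases and vanishes at $1$, so it is
non-negative. Also $f(1)=f'(1)\ge\gamma/a$. If $c\le a$, then \eqref{der}
gives $f(1)\le\e^{\gamma/a}\le\e^5\le\e^5\gamma/a$. If $c>a$, then
$A(y)\ge y(a+cy)$, while \eqref{der} and convexity give
$Af''\le\gamma(f-1)\le\gamma yf'$. Using $\log(1+x)\le x\wedge\sqrt x$, we
get
$$\log\frac{f'(1)}{f'(0)}\le\frac\gamma c\log\Big(1+\frac ca\Big)
\le3+\sqrt2<5.$$
Hence $f(1)\le\e^5\gamma/a$ in this case too.
\end{proof}

\paragraph{Remark 2.1.}
If $\lambda_1=\lambda_2$, then $f(y)=\cosh(x\sqrt y)$ with $x\tanh x=2$.
Thus $\gamma=ax^2/2\approx2.13a$, compared with the rate $18a$ from
\cite{BWY}.

\paragraph{Remark 2.2.}
No equation satisfies (A1) and (A2) with $\lambda_1<0$, which is the
time-uniform case of \cite[Remark 2.1]{BWY}. Indeed, take a non-constant
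$\phi\in\CC$, and let $z$ be the fixed point of the contraction
$z\mapsto G(\phi+z)-G(0)-\phi(0)$ on $\R^d$. Then $\xi=\phi+z\ne0$ and
$D(\xi)=D(0)$, so (A2) forces $\lambda_1\ge0$.

\section{The upper bound}

From now on, $f$ is the function in Lemma \ref{L1}.

\begin{thm}\label{upper}
For all $\tau,T>0$, the following pair is admissible:
$$\alpha=\frac{2\lambda_3f(1)(\e^{\gamma T}-1)}{(1-\kappa)^2\gamma},\qquad
\beta=\frac{(1+\kappa)^2}{(1-\kappa)^2}f(1)\e^{\gamma T}.$$
\end{thm}

\begin{proof}
Let $Y$ solve \eqref{eq}. Let $X$ solve the same equation, with the same
Brownian motion and the additional drift $\sigma(X_t)h(t)$, where $h$ is
progressively measurable. The Girsanov coupling and the triangle inequality
reduce \eqref{TCI} to the two estimates
\begin{align}
\E\sup_{t\le T}\|X_t-Y_t\|_\infty^2&\le\frac\alpha2\,\E\int_0^T|h(t)|^2\dd t
&&\text{if }X_0=Y_0,\label{E1}\\
\E\sup_{t\le T}\|X_t-Y_t\|_\infty^2&\le\beta\,\E\|X_0-Y_0\|_\infty^2
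&&\text{if }h=0.\label{E2}
\end{align}
This reduction is carried out in \cite[proofs of Theorem 2.1 and Lemmas
2.2, 2.3]{BWY}. We prove the estimates in Lemma \ref{L3}.
\end{proof}

The next lemma improves the Lipschitz bound on $\sigma$ when
$\lambda_2>\lambda_1$.

\begin{lem}\label{L2}
Assume {\rm(A1)} and {\rm(A2)}. If $r=|D(\xi)-D(\eta)|/(1-\kappa)$ and
$S\ge r\vee\|\xi-\eta\|_\infty$, then
$$\|\sigma(\xi)-\sigma(\eta)\|_{HS}\le(1-\kappa)(pr+qS).$$
\end{lem}

\begin{proof}
For $r=0$ this is immediate from the two inequalities in (A2). Let $r>0$.
By continuity in $S$, we may suppose that $S>r\vee\|\xi-\eta\|_\infty$. The
compact convex sets
$$K_\theta=\{z\in\R^d:|z-\xi(\theta)|\le r,\ |z-\eta(\theta)|\le S-r\},
\qquad\theta\in[-\tau,0],$$
have non-empty interior, and hence vary continuously with $\theta$. Let
$\zeta_z(\theta)$ be the point of $K_\theta$ nearest to $z$. Then
$z\mapsto\zeta_z$ is $1$-Lipschitz from $\R^d$ to $\CC$. By (A1), there is
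$z$ with $z=D(\eta)+G(\zeta_z)$. It satisfies
\begin{align*}
|z-\eta(0)|&=|G(\zeta_z)-G(\eta)|\le\kappa(S-r),\\
|z-\xi(0)|&\le|D(\eta)-D(\xi)|+|G(\zeta_z)-G(\xi)|\le r.
\end{align*}
Thus $z\in K_0$, so $\zeta_z(0)=z$ and $D(\zeta_z)=D(\eta)$. Apply the case
$r=0$ to $(\zeta_z,\eta)$ and the Lipschitz bound to $(\xi,\zeta_z)$. This
gives
$\|\sigma(\xi)-\sigma(\eta)\|_{HS}\le(1-\kappa)\{q(S-r)+\sqrt c\,r\}$,
as claimed.
\end{proof}

\begin{lem}\label{L3}
Under {\rm(A1)--(A3)}, estimates \eqref{E1} and \eqref{E2} hold for the
pair in Theorem \ref{upper}.
\end{lem}

\begin{proof}
For $\delta>0$, define
$$Z(t)=\frac{|D(X_t)-D(Y_t)|^2}{(1-\kappa)^2},\qquad
Z^*(t)=\Big(\delta+\frac{(1+\kappa)^2}{(1-\kappa)^2}\|X_0-Y_0\|_\infty^2\Big)
\vee\sup_{u\le t}Z(u),$$
and $y=Z/Z^*$. By (A1), for $u\ge0$,
$$|X(u)-Y(u)|\le(1-\kappa)\sqrt{Z(u)}+\kappa\|X_u-Y_u\|_\infty.$$
Considering a point of $[-\tau,t]$ where $|X-Y|$ is maximal, we get
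$\sup_{u\le t}\|X_u-Y_u\|_\infty^2\le Z^*(t)$. It\^o's formula, (A2), (A3)
and Lemma \ref{L2} now yield a local martingale $M$ such that
$$\dd Z\le\Big(aZ^*+\frac{2\sqrt{\lambda_3Z}}{1-\kappa}|h|\Big)\dd t+\dd M,
\qquad\dd\langle M\rangle\le2(Z^*)^2A(y)\,\dd t.$$
Since $f'$ is absolutely continuous, It\^o's formula also applies to $f$:
$$\dd\{Z^*f(y)\}=\{f(y)-yf'(y)\}\,\dd Z^*+f'(y)\,\dd Z
+\frac{f''(y)}{2Z^*}\,\dd\langle M\rangle.$$
The first term vanishes, because $Z^*$ increases only when $y=1$. Put
$$N(t)=\e^{-\gamma t}Z^*(t)f(y(t)),\qquad
k(t)=\sqrt\delta+\frac{\lambda_3f(1)}{(1-\kappa)^2}
\int_0^t\e^{-\gamma u}\dd u.$$
As $0\le f'\le f(1)$ and $yf'\le f$, we have $Zf'(y)^2\le f(1)Z^*f(y)$.
Together with \eqref{EV}, this shows that, up to local martingale terms,
$$\dd N\le2\sqrt{k'N}\,|h|\,\dd t,\qquad
\dd\frac Nk\le\Big(\frac{2\sqrt{k'N}\,|h|}k-\frac{k'N}{k^2}\Big)\dd t
\le|h|^2\dd t.$$
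Now localize and use Fatou's lemma. If $h=0$, we obtain
$\E N(T)\le f(1)\E Z^*(0)$. If $X_0=Y_0$, we obtain
$$\E N(T)\le k(T)\Big(f(1)\sqrt\delta+\E\int_0^T|h|^2\dd t\Big).$$
Since $Z^*(T)\le\e^{\gamma T}N(T)$, both estimates follow as $\delta\to0$.
\end{proof}

\paragraph{Remark 3.1.}
The proof works for any increasing convex $f\in C^2[0,1]$ with $f(0)=1$,
$f'(1)=f(1)$ and $\LL f\le\bar\gamma f$, with $\bar\gamma$ in place of
$\gamma$. Take $f(y)=(1+y/\delta)^{1+\delta}$, where
$1/\delta=2+\sqrt{2c/a}$, and $\bar\gamma=3a+\sqrt{2ac}$. This gives the
explicit admissible pair
$$\alpha=\frac{2\e\lambda_3}{\lambda_1}(\e^{\bar\gamma T}-1),\qquad
\beta=\frac{(1+\kappa)^2}{(1-\kappa)^2}
\big(3+\sqrt{2\lambda_2/\lambda_1}\big)\e^{1+\bar\gamma T}.$$

\section{The lower bound}

\begin{thm}\label{lower}
Let $T=s+l_1+\dots+l_k+l$ with $s>0$, $l_j\in(0,\tau]$ and $l\ge0$. Put
$$\Lambda=\frac{4(1+2cl)}{\e^2(1-\kappa)^2}\prod_{j=1}^k\cosh(\gamma l_j).$$
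Suppose that \eqref{TCI} holds for all equations satisfying
{\rm(A1)--(A3)} with $d=6$, $m=3$, linear $G$, and bounded Lipschitz
$b,\sigma$. Then $\alpha\ge2\lambda_3s\Lambda$ and $\beta\ge\Lambda$. For
the first bound it suffices to assume \eqref{TCI} when $X_0=0$.
\end{thm}

The examples are built from scalar linear equations, which we describe
first. Fix $\delta>0$ and let $\bar a=(1+\delta/2)a$, so that
$\bar a>q^2$. For $w\in\R$ and $x,z$ in $\R$ or in $\mathbb C=\R^2$, set
$$\bb(x,z,w)=(\bar a-q^2)\Big(wz-\frac{w^2x}2\Big)-\frac{p^2x}2-pqz,\qquad
\sg(x,z)=px+qz.$$
These maps are linear in $(x,z)$, and
\begin{equation}\label{id}
2\langle x,\bb(x,z,w)\rangle+|\sg(x,z)|^2
=\bar a|z|^2-(\bar a-q^2)|z-wx|^2.
\end{equation}

A \emph{feedback} consists of lags $\tau_1,\dots,\tau_I\in[0,\tau]$ and a
bounded Lipschitz map $(\chi,w,\pi_0,\dots,\pi_N)$ on $[0,T]\times\R^I$.
We require that $0\le\chi\le1$, that $\chi=0$ for $t\le s$, and that
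$(\pi_j)$ is a probability vector. Write
$\pi(\xi)=\sum_j\pi_j\xi(-j\tau/N)$. Given a real Brownian motion $B$,
equal to $0$ at negative times, evaluate the feedback at
$(t,(B(t)-B(t-\tau_j))_{j\le I})$ and solve
\begin{equation}\label{lin}
\dd R(t)=\chi\big\{\bb(R(t),\pi(R_t),w)\,\dd t
+\sg(R(t),\pi(R_t))\,\dd B(t)\big\},\qquad t\in[s,T].
\end{equation}
Here $R$ is a given deterministic continuous function on $[-\tau,s]$. The
equation is linear with bounded coefficients, so $\sup|R|$ has moments of
all orders.

\begin{proof}[Proof of Theorem \ref{lower}]
A dilation of $\R^d$ multiplies $\lambda_3$ and $\alpha$ by the same factor
and preserves $\kappa,\lambda_1,\lambda_2,\beta$. So we may assume
$\lambda_3\ge2$. If $\mu$ is an isometric image of $N(0,v)$, $v\ge0$, then
\eqref{TCI}, Talagrand's inequality and Jensen's inequality show that
$\Pi_\mu^T$ satisfies $T_2((\sqrt\alpha+\sqrt{2v\beta})^2)$.

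Apply Lemmas \ref{L4} and \ref{L5} below with
$(\lambda_1,\lambda_2)/(1+\delta)$ in place of $(\lambda_1,\lambda_2)$.
This divides $c$ and $\gamma$ by $1+\delta$. Letting $\delta\to0$ and
$s_0\to s$, we obtain
$$\big(\sqrt\alpha+\sqrt{2v\beta}\big)^2\ge2(v+\lambda_3s)\Lambda,\qquad v\ge0.$$
Taking $v=0$ gives the bound on $\alpha$, and letting $v\to\infty$ gives
the bound on $\beta$.
\end{proof}

\begin{lem}\label{L4}
The supremum of $\E\sup_{[s,T]}R^2$ over all feedbacks is at least
$$R(s)^2(1+2cl)\prod_{j=1}^k\cosh(\gamma l_j).$$
\end{lem}

\begin{proof}
(a) For $\ep\in(0,1)$, consider on $[0,\tau]$ the equation
$$\dd J=\bb(J,S,w)\,\dd t+\sg(J,S)\,\dd B,\qquad J(0)=1,$$
where $S(t)=\max_{[0,t]}J\ge1$ and $w=1/\max\{J/S,\ep\}\in[1,1/\ep]$. The
coefficients are Lipschitz on $\{S\ge1,\,J\le S\}$, so there is a unique
strong solution. We claim that
\begin{equation}\label{cosh}
\E J(t)^2\ge\cosh(\gamma t)-C\ep,\qquad t\le\tau.
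\end{equation}
In this step, constants $C$ do not depend on $\ep$.

By \eqref{id} and the Burkholder--Davis--Gundy and Gronwall inequalities,
$\E\sup J^2\le C$. Since $wJ\le S$,
$$S\,\bb(J,S,w)\ge\tfrac12(\bar a-q^2)wS^2-C\sup J^2.$$
Also $\dd(SJ)=S\,\dd J+S\,\dd S\ge S\,\dd J$. Taking expectations gives
$\E\int_0^\tau wS^2\dd t\le C$. On the set $O=\{J<\ep S\}$ we have
$w=1/\ep$, and hence
\begin{equation}\label{occ}
\E\int_0^\tau S^21_O\,\dd t\le C\ep.
\end{equation}

Let $Z=(J^+)^2$ and $y=Z/S^2$. Outside $O$ we have $wJ=S$. There, by
\eqref{id}, $Z$ has drift $\bar aS^2$, and
$\dd\langle Z\rangle=2S^4A(y)\dd t$. On $O$ the drift of $Z$ is
non-negative: it vanishes if $J\le0$, and otherwise $0\le S-wJ\le S$. By
the computation in Lemma \ref{L3}, the drift of $\e^{-\gamma t}S^2f(y)$ is
therefore at least $-\gamma f(1)S^21_O$. Thus \eqref{occ} yields
$$\E\{S^2f(y)\}(t)\ge f(1)\e^{\gamma t}-C\ep.$$
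Put $u=\E Z$. Since $f(y)\le1+f(1)y$ and $\gamma/f(1)\le a$, it follows
that $a\E S^2+\gamma u\ge\gamma\e^{\gamma t}-C\ep$. On the other hand,
$u'\ge a\E S^2-a\E(S^21_O)$ almost everywhere. Hence
$$u'+\gamma u\ge\gamma\e^{\gamma t}-C\ep-a\E(S^21_O),\qquad u(0)=1.$$
Integrating and using \eqref{occ} proves \eqref{cosh}.

(b) Split $[s,T]$ into consecutive intervals of lengths
$l_1,\dots,l_k,l$, and let $\hat R=R$ on $[-\tau,s]$. On each of the first
$k$ intervals, with left endpoint $t_0$, put
$\hat R(t_0+\cdot)=\hat R(t_0)J(\cdot)$, where $J$ is driven by
$B(t_0+\cdot)-B(t_0)$. On the last interval do the same with the solution
of
$$\dd J=\bb(J,J,1)\,\dd t+\sg(J,J)\,\dd B,\qquad J(0)=1.$$
For this solution $J(t)^2=\e^{\bar at}M(t)$, where
$M(t)=\e^{2\sqrt cB(t)-2ct}$. Let $M^*=\max_{[0,l]}M$. Optional stopping
gives $x\PP(M^*\ge x)=\E\{M(l)1_{\{M^*\ge x\}}\}$ for $x\ge1$. Therefore
$$\E M^*=1+\E\{M(l)\log M^*\}\ge1+\E\{M(l)\log M(l)\}=1+2cl.$$
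By \eqref{cosh} and the independence of the increments of $B$,
$$\liminf_{\ep\to0}\E\sup_{[s,T]}\hat R^2
\ge R(s)^2(1+2cl)\prod_{j=1}^k\cosh(\gamma l_j).$$

(c) It remains to approximate $\hat R$, for fixed $\ep$, by solutions of
\eqref{lin}. By linearity,
$$\dd\hat R(t)=\bb\big(\hat R(t),\hat R(t-\vartheta(t)),\hat w(t)\big)\dd t
+\sg\big(\hat R(t),\hat R(t-\vartheta(t))\big)\dd B(t).$$
On the first $k$ intervals, $t-\vartheta(t)$ is the last time up to $t$ at
which the current copy of $J$ equals its running maximum. On the last
interval, $\vartheta=0$ and $\hat w=1$. Since $l_j\le\tau$, the pair
$(\vartheta,\hat w)\in[0,\tau]\times[1,1/\ep]$ is a Borel function of $t$
and $(B(t)-B(t-r))_{r\in[0,\tau]}$. For any feedback with
$w\in[1,1/\ep]$, the Burkholder--Davis--Gundy and Gronwall inequalities
bound $\E\sup|R-\hat R|^2$ by
$$C_\ep\,\E\int_s^T\Big\{|\hat R(t-\vartheta(t))-\pi(\hat R_t)|^2
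+\big(|1-\chi|^2+|w-\hat w|^2\big)\sup\hat R^2\Big\}\dd t,$$
with $C_\ep$ independent of the feedback.

Let $\hat\pi$ be the unit mass at the multiple of $\tau/N$ nearest to
$\vartheta$. By continuity of $\hat R$, the last expression with
$(\chi,w,\pi)=(1,\hat w,\hat\pi)$ tends to $0$ as $N\to\infty$. For fixed
$N$, the map $(\hat w,\hat\pi)$ is a limit in $\dd t\otimes\PP$-measure of
Lipschitz functions of $t$ and finitely many increments. We project these
onto the product of $[1,1/\ep]$ and the simplex, and let
$\chi=\chi(t)$ increase to $1_{(s,T]}$. Dominated convergence completes
the proof.
\end{proof}

The last lemma turns this second moment into a lower bound on the
transportation constant.

\begin{lem}\label{L5}
Let $\lambda_3\ge2$, $v\ge0$ and $0<s_0<s$. There is a continuous function
$R$ on $[-\tau,s]$, with $R(s)=2/\e$, such that the following holds for
every feedback. There is a sequence of equations with $d=6$, $m=3$, linear
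$G$, and bounded Lipschitz $b,\sigma$, satisfying {\rm(A1)--(A3)} with
constants $\kappa,(1+\delta)\lambda_1,(1+\delta)\lambda_2,\lambda_3$, for
which any common $T_2$ constant $C_*$ of the laws $\Pi_\mu^T$ obeys
$$C_*\ge\frac{2(v+\lambda_3s_0)}{(1-\kappa)^2}\,\E\sup_{[s,T]}R^2.$$
Here $\mu$ is the law of a constant segment with one $N(0,v)$ coordinate
and all other coordinates zero.
\end{lem}

\begin{proof}
Fix $s_1\in(s_0,s)$. Choose a smooth $g$ supported in $[0,s_1]$, with
$g^2\le\lambda_3$ and $\int g^2=\lambda_3s_0$. Choose a smooth
non-decreasing $h$, equal to $0$ up to time $s_1$ and to $1$ from time $s$
on. Put $R=2h\e^{-h}$ on $[-\tau,s]$.

Write $W=(W_0,W_1)\in\R\times\mathbb C$. For each $\nu\in\R$, the process
$$B^\nu(t)=\operatorname{Re}\int_0^t\e^{-\ii\nu r}\,\dd W_1(r)$$
is a real Brownian motion. Let $R^\nu$ solve \eqref{lin} with $B=B^\nu$.
The equations below depend on a number $L>0$, chosen in step (c), and on a
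large integer $n$. Constants $C$ do not depend on $n$.

\medskip
(a) \emph{The equations.} Let $\psi(x)=(1-\log^+x/\log n)^+$. It equals $1$
on $[0,1]$, vanishes on $[n,\infty)$, and satisfies
\begin{equation}\label{psi}
(1\vee x')\,|\psi(x)-\psi(x')|\le\frac{x-x'}{\log n},\qquad x\ge x'\ge0.
\end{equation}
We first define a time-dependent equation for
$(H,U,V)\in\mathbb C\times\R\times\mathbb C$. Its neutral term is
$(0,0,\kappa V(t))$, so (A1) holds. With $\bar V=(1-\kappa)V$ and
$$\psi_1=\psi\big(|(U(t),\bar V(t))|/n\big),\qquad
\psi_2=\psi\big(n^4\|\bar V_t\|_\infty\big),\qquad\nu=L\sin(n\e U(t)),$$
the equation is
\begin{equation}\label{sys}
\begin{split}
\dd H&=\dd W_1,\\
\dd U&=g\,\dd W_0-\psi_1h'U\,\dd t,\\
\dd\bar V&=\psi_1h'\big\{2n^{-5}\e^{-h}\exp(\ii n^5\e^hU)-\bar V\big\}\dd t\\
&\quad+\psi_2\chi\big\{\bb(\bar V,\pi(\bar V_t),w)\,\dd t
+\sg(\bar V,\pi(\bar V_t))\operatorname{Re}(\e^{-\ii\nu t}\dd W_1)\big\}.
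\end{split}
\end{equation}
The feedback is evaluated at $t$ and at the numbers
\begin{equation}\label{inc}
\operatorname{Re}\Big\{\big[\e^{-\ii\nu r}\hat H(r)\big]_{r=t-\tau_j}^{r=t}
+\ii\nu\int_{t-\tau_j}^t\e^{-\ii\nu r}\hat H(r)\,\dd r\Big\},\qquad j\le I,
\end{equation}
where $\hat H(r)$ is the projection of $H(r)$ onto the disc of radius $n$.
These numbers are $Cn^2$-Lipschitz functions of the segment at time $t$.
For fixed $n$, the drift and diffusion coefficients in \eqref{sys} are
bounded, and jointly Lipschitz in $t\in[0,T]$ and the segment. Since
$\psi_2=0$ unless $\|\bar V_t\|_\infty\le n^{-3}$, and $\lambda_3\ge2$,
condition (A3) holds for large $n$.

We check (A2) at a fixed time $t$. Let $\Delta$ denote the difference
between the values at two segments $\xi,\eta$, so that
$\Delta D=(\Delta H,\Delta U,\Delta\bar V)$. For $t\le s_1$ the
coefficients do not depend on the segment.

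For $s_1\le t\le s$, the diffusion coefficient is constant. The map
$u\mapsto n^{-5}\e^{-h}\exp(\ii n^5\e^hu)$ is $1$-Lipschitz. Without the
factor $\psi_1$, we would therefore have
$$\langle\Delta D,\Delta b\rangle\le-h'(|\Delta U|-|\Delta\bar V|)^2\le0.$$
The drift without this factor is bounded by $C(1+|(U,\bar V)|)$. Use the
product rule with $\Delta\psi_1$ multiplying the drift at the point where
$|(U,\bar V)|$ is smaller. By \eqref{psi}, we get
$\langle\Delta D,\Delta b\rangle\le C\|\xi-\eta\|_\infty^2/\log n$.

For $t\ge s$, only the last line of \eqref{sys} depends on the segment.
Order $\xi,\eta$ so that $\eta$ has the smaller value of
$\|\bar V_t\|_\infty$. We pass from $\xi$ to $\eta$ in three steps.
\begin{itemize}
\item Change the linear argument $\bar V_t$, keeping $\psi_2$, $\nu$ and
the feedback fixed. As $0\le\psi_2\chi\le1$, \eqref{id} shows that these
increments satisfy
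$$2\langle\Delta D,\Delta b\rangle+\|\Delta\sigma\|_{HS}^2
\le\bar a\|\Delta\bar V_t\|_\infty^2,\qquad
\|\Delta\sigma\|_{HS}^2\le c\|\Delta\bar V_t\|_\infty^2.$$
\item Change $\psi_2$. By \eqref{psi}, the coefficients change by at most
$C\|\xi-\eta\|_\infty/\log n$.
\item Change $\nu$ and the feedback. Because of the support of $\psi_2$,
the coefficients change by at most $Cn^2n^{-3}\|\xi-\eta\|_\infty$.
\end{itemize}
Since $\|\Delta\bar V_t\|_\infty\le(1-\kappa)\|\xi-\eta\|_\infty$,
condition (A2) holds, uniformly in $t$, with the constants
$(1+\delta/2)\lambda_1+o(1)$ and $\lambda_2+o(1)$ as $n\to\infty$.

To make the equation autonomous, add a real coordinate $\Theta$ with
$\Theta_0=0$ and $\dd\Theta=N_n\dd t$, and replace $t$ in the coefficients
by $(\Theta(t)/N_n)^+\wedge T$. If $N_n$ is large enough, the coefficients
are $n^{-1}$-Lipschitz in $\Theta$. For all large $n$, we have thus
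obtained an equation on $\R^6$ satisfying (A1)--(A3) with the stated
constants.

\medskip
(b) \emph{The solution.} Start with $H=V=0$ and with $U$ a constant segment
of law $N(0,v)$. Then $U_*:=U(s_1)$ has law $N(0,v+\lambda_3s_0)$ and is
independent of $W_1$. Let $\nu_*=L\sin(nU_*)$ and
$$\Omega_n=\Big\{|U_*|\le n/2,\ \sup_{[0,T]}|W_1|\le n,\
\sup_{[0,T]}|R^{\nu_*}|\le n\Big\}.$$
The law of $R^\nu$ does not depend on $\nu$. By Markov's inequality,
$\PP(\Omega_n^c)\le Cn^{-11}$. On $\Omega_n$, for $t\in[s_1,T]$,
\begin{equation}\label{sol}
U(t)=\e^{-h(t)}U_*,\qquad\bar V(t)=n^{-5}\e^{\ii n^5U_*}R^{\nu_*}(t).
\end{equation}
Indeed, along these processes $\psi_1=1$ on $[s_1,s]$ and $\psi_2=1$ on
$[s,T]$, as long as the bounds defining $\Omega_n$ hold. For $t\ge s$ we
have $\nu=\nu_*$, and integration by parts identifies \eqref{inc} with
$B^{\nu_*}(t)-B^{\nu_*}(t-\tau_j)$. So \eqref{sol} follows by substitution
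in \eqref{sys} and pathwise uniqueness up to a stopping time.

\medskip
(c) \emph{Averaging.} Fix times $r_1,\dots,r_M\in[s,T]$ and $\ep>0$. Put
$$\Psi^\nu=\max_{j\le M}R^\nu(r_j)^2,\qquad K=\E\Psi^\nu.$$
We include $s$ among the times, so that $K>0$. Since
$$\E B^\nu(t)B^{\nu'}(t')=\int_0^{t\wedge t'}\cos((\nu-\nu')r)\,\dd r,$$
the finite-dimensional distributions of $(B^\nu,B^{\nu'})$ converge to
those of two independent Brownian motions as $|\nu-\nu'|\to\infty$. Now
$\Psi^\nu$ is a fixed square-integrable functional of $B^\nu$.
Approximating it in $L^2$ by bounded continuous cylinder functions, we see
that $\operatorname{Cov}(\Psi^\nu,\Psi^{\nu'})\to0$.

Let $\theta$ be uniform on $\R/2\pi\mathbb Z$ and independent of $W_1$.
Write $\|\cdot\|_2$ for the $L^2$ norm of functions of $(\theta,W_1)$. Put
$R_j=R^{L\sin\theta}(r_j)$ and $\Psi=\Psi^{L\sin\theta}$, and let
$\bar\Psi$ be the average of $\Psi$ over $\theta$. The variance of
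$\bar\Psi$ is the average of
$\operatorname{Cov}(\Psi^{L\sin\theta},\Psi^{L\sin\theta'})$ over
$(\theta,\theta')$, which tends to $0$ as $L\to\infty$. Choose $L$ so that
$\|1-\bar\Psi/K\|_2\le\ep$.

Set $\varphi_j^0=R_j/K$ if $j$ is the first index maximizing $R_j^2$, and
$\varphi_j^0=0$ otherwise. Set also $\zeta^0=(\Psi-\bar\Psi)/K$. Then
$$\Big\|\sum_j|\varphi_j^0|\Big\|_2=K^{-1/2},\qquad
1+\zeta^0-\sum_j\varphi_j^0R_j=1-\frac{\bar\Psi}K.$$
Approximate $\varphi_j^0$ and $\zeta^0$ in $L^4$ by trigonometric
polynomials in $\theta$ whose coefficients are $C_b^\infty$ cylinder
functions of $W_1$. As $\zeta^0$ has mean zero in $\theta$, its
approximation can be taken of the form $\partial_\theta\omega$, with
$\omega$ in the same class. We obtain $\varphi_j$ and $\omega$, independent
of $n$, such that
\begin{equation}\label{app}
\Big\|\sum_j|\varphi_j|\Big\|_2\le K^{-1/2}+\ep,\qquad
\Big\|1+\partial_\theta\omega-\sum_j\varphi_jR_j\Big\|_2\le2\ep.
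\end{equation}

\medskip
(d) \emph{A test function.} Let $\Phi$ be a smooth function of finitely
many values of the path, with bounded first and second derivatives. Let
$|\nabla\Phi|$ be the sum of the norms of its partial gradients. If
$\Pi_\mu^T$ satisfies $T_2(C_*)$, then
\begin{equation}\label{PI}
\operatorname{Var}\Phi\le\frac{C_*}2\,\E|\nabla\Phi|^2.
\end{equation}
This is the linearization of \cite{OV}, which we recall. For bounded
centered $\Phi$ and small $u>0$, let $d_u$ be the
$W_{2,\rho^T_\infty}$ distance between $(1+u\Phi)\Pi_\mu^T$ and
$\Pi_\mu^T$. Taylor's formula along an optimal coupling gives
$$u\operatorname{Var}\Phi\le(\E|\nabla\Phi|^2)^{1/2}d_u+C_\Phi d_u^2,$$
while $d_u^2\le C_*u^2(\frac12\operatorname{Var}\Phi+o(1))$. Letting
$u\to0$ proves \eqref{PI} for bounded $\Phi$. In general, apply it to
$r\arctan(\Phi/r)$ and let $r\to\infty$.

Choose a smooth compactly supported $\varrho:\mathbb C\to\mathbb C$ which
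is the identity on the unit disc. Recalling that $U_*=U(s_1)$, define
$$\Phi=U_*+\frac1n\,\omega(nU_*,H)+\sum_j\varphi_j(nU_*,H)\,
\operatorname{Im}\big\{\e^{-\ii n^5U_*}\varrho(\bar V(r_j))\big\}.$$
We have $|\Phi-U_*|\le C$ and $|\nabla\Phi|\le Cn^5$ everywhere. On
$\Omega_n$, all the imaginary parts vanish by \eqref{sol}. Hence
$\operatorname{Var}\Phi\to v+\lambda_3s_0$ as $n\to\infty$.

For the same reason, the derivatives of $\varphi_j$ do not contribute to
$\nabla\Phi$ on $\Omega_n$. There the derivative of the $j$-th imaginary
part with respect to $U_*$ equals $-R^{\nu_*}(r_j)$, and its gradient in
$V(r_j)$ has norm $1-\kappa$. Consequently, on $\Omega_n$,
$$|\nabla\Phi|\le(1-\kappa)\sum_j|\varphi_j|
+\Big|1+\partial_\theta\omega-\sum_j\varphi_jR_j\Big|+\frac Cn,$$
where the right-hand side is evaluated at $(nU_*,W_1)$.

The variable $nU_*$ modulo $2\pi$ is independent of $W_1$, and its density
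converges uniformly to the uniform density. Moreover,
$\E(|\nabla\Phi|^21_{\Omega_n^c})\le C/n$. Letting $n\to\infty$ in
\eqref{PI} and using \eqref{app}, we arrive at
$$v+\lambda_3s_0\le\frac{C_*}2\big\{(1-\kappa)K^{-1/2}+3\ep\big\}^2.$$
Finally, let $\ep\to0$ and let the times $r_j$ fill $[s,T]$, so that
$K\to\E\sup_{[s,T]}R^2$. The countably many equations used along the way
form the required sequence.
\end{proof}

\paragraph{Remark 4.1.}
The lower bounds concern the whole class (A1)--(A3). The examples have
degenerate noise, and their neutral term depends on the present value only.
We do not claim optimality within the uniformly elliptic equations, or
within those with a strictly retarded neutral term. For a fixed delay,
Theorem \ref{main} places the best rate between
$\tau^{-1}\log\cosh(\gamma\tau)$ and $\gamma$; its exact value is not
determined here.

\end{document}
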